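# A short correctness proof for the levelwise construction of a single cylindrical algebraic cell

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *levelwise* algorithm of Nalbach, Ábrahám, Specht, Brown, Davenport and England takes finitely many rational polynomials and a sample point. It either reports failure or describes a set that contains the point and on which every input polynomial has constant sign. The existing proof of this theorem rests on McCallum's projection theory, and through it on Zariski's theory of equisingularity.

We prove the same theorem, for the unchanged algorithm and all its heuristic choices, without citing any projection theorem. We replace order-invariance by invariance of the order along one fixed curve, which passes from one level to the next by a congruence. We then treat discriminants and resultants together by a single limit argument. Its only substantial inputs are the theorems of Montel and Hurwitz in one complex variable.

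**Keywords:** Cylindrical algebraic decomposition, Single cell construction, Delineability, Proof systems

## 1. Introduction

This paper gives a short, self-contained proof that the levelwise single cell construction is correct [1, Theorem 5.1]. We first recall what the existing proof depends on, and then describe the two steps that remove those dependencies.

### 1.1. CAD and single cells

Collins' *cylindrical algebraic decomposition (CAD)* [2] divides $\mathbb R^n$ into cells on which given polynomials have constant signs. Solvers in the style of NLSAT [3] need only one cell at a time, around a given sample, and Brown and Košta [4] showed that much of the projection can then be omitted. Nalbach et al. [1] build this cell one variable at a time. They express the permitted savings as rules of inference, among which a heuristic may choose.

Their correctness proof uses:

- McCallum's lifting theorem [5, Theorem 2], which is based on work of Zariski [6];
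- Brown's theorem on leading coefficients [7, Theorem 3.1];
- McCallum's theorem on equational constraints [8, Theorem 2.2];
- facts about analytic submanifolds, and two further theorems on resultants [1, Theorems A.1 and A.2].

Our proof uses none of these.

### 1.2. First contribution: A simpler invariant

The theorem speaks only of signs, so we are free to change the meaning of the auxiliary properties that the algorithm passes between levels. We measure the vanishing of a polynomial along translates of one monomial curve, on which each coordinate moves much more slowly than the next. At a root of a polynomial that is not nullified, this order is a fixed multiple of the multiplicity of the root. The order-invariance conclusion of McCallum's theorem is thus replaced by a two-line calculation (Lemma 3.1).

### 1.3. Second contribution: One limit argument

We compare two points of a cell by joining them with an analytic arc. The invariant allows us to push a small complex piece of the arc off the zeros of the discriminant and the resultant. Over the displaced piece the roots are simple and never meet. When the displacement tends to zero, Hurwitz's theorem says that two roots merge everywhere or nowhere, and the same holds for common roots of two polynomials. This supplies everything the algorithm needs about discriminants, leading coefficients and resultants (Theorem 3.1).

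### 1.4. Plan of the paper

Section 2 fixes notation. Section 3 discusses earlier work and proves the results on roots. Section 4 states the rules of [1] and our reading of them, and Section 5 states the algorithm and proves the main theorem. Section 6 concludes. The rules are checked in Appendix A.

## 2. Preliminaries

For a point $r$ we write $r_{[i]}=(r_1,\dots,r_i)$. A function of the first $i$ coordinates is evaluated at a longer point by ignoring the other coordinates. The space $\mathbb R^0$ is a single point.

### 2.1. Polynomials

The *level* of $p\in\mathbb Q[x_1,\dots,x_n]$ is the largest $i$ such that $x_i$ occurs in $p$. Constants have level $0$. For $p$ of level $i\ge1$ we write $p(x,y)$ with $x=(x_1,\dots,x_{i-1})$ and $y=x_i$. The degree, coefficients, leading coefficient $\operatorname{ldcf}$, discriminant $\operatorname{disc}$ and resultant $\operatorname{res}$ all refer to $y$. We call $p$ *nullified* at $r\in\mathbb R^{i-1}$ if $p(r,y)$ is the zero polynomial. A polynomial is *sign-invariant* on a set if its sign in $\{-1,0,1\}$ is constant there.

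For $f,g$ of formal degrees $d,e\ge1$, the discriminant and resultant are universal polynomials in the coefficients, so they commute with substitution for $x$. We use three standard facts (for the first two see [9, Chapter 12]).

- **(F1)** If $f=c\prod_{j=1}^d(y-\zeta_j)$ with $c\neq0$, then $\operatorname{disc}f=c^{2d-2}\prod_{j<k}(\zeta_j-\zeta_k)^2$ and $\operatorname{res}(f,g)=c^e\prod_jg(\zeta_j)$. The discriminant is homogeneous of degree $2d-2$ in the coefficients.
- **(F2)** For a constant $a$, replacing $f,g$ by $z^df(a+1/z)$ and $z^eg(a+1/z)$ changes the discriminant and resultant at most by a sign.
- **(F3)** If $p,q$ are irreducible and of the same level, then $\operatorname{disc}p\ne0$, and $\operatorname{res}(p,q)=0$ only if $q$ is a constant multiple of $p$. This follows from Gauss's lemma.

### 2.2. Indexed roots and cell descriptions

The following notions are from [1]. An *indexed root* $\xi$ of level $i$ is given by a polynomial $\xi.p$ of level $i$ and an index $j\geq 1$. Its value at $r\in\mathbb R^{i-1}$ is the $j$-th smallest distinct real root of $\xi.p(r,y)$. It is undefined if there is no such root or if $\xi.p$ is nullified at $r$.

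A *symbolic interval* of level $i$ is either $(\text{section},b)$ or $(\text{sector},l,u)$. The bounds are indexed roots of level $i$, except that $l=-\infty$ and $u=\infty$ are allowed. For a section we put $l=u=b$. A *cell data structure* is a sequence $(I_1,\dots,I_n)$ with $I_i$ of level $i$. It describes the sets $R_0=\mathbb R^0$ and

$$
R_i=\begin{cases}\{(r,y): r\in R_{i-1},\ y=b(r)\}&\text{if $I_i$ is a section},\\ \{(r,y): r\in R_{i-1},\ l(r)<y<u(r)\}&\text{if $I_i$ is a sector},\end{cases}
$$

where a condition with an undefined bound counts as false. The set $R_n$ is called $\mathit{setOf}(I_1,\dots,I_n)$ in [1].

A *root ordering* of level $i$ is a finite relation $\preceq$ on indexed roots of level $i$. Its reflexive and transitive closure is $\preceq^*$. It *matches* a point $s$ if, whenever $\xi\preceq\xi'$, both roots are defined at $s$ and $\xi(s)\le\xi'(s)$.

### 2.3. Arcs and holomorphic functions

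An *arc* is a map $\gamma:[0,1]\to\mathbb R^i$ given by convergent power series near every point of $[0,1]$. A set is *analytically connected* if any two of its points are the ends of an arc within it.

Besides the identity theorem and the implicit function theorem, we use two textbook results about holomorphic functions on an open disc in $\mathbb C$ [10, Chapter VII].

- **Montel's theorem.** A uniformly bounded sequence has a subsequence converging locally uniformly to a holomorphic function.
- **Hurwitz's theorem.** A locally uniform limit of functions without zeros vanishes everywhere or nowhere.

**Lemma 2.1.** *Let $\zeta_1,\dots,\zeta_d$ and $\eta$ be continuous complex-valued functions on an interval. Suppose that any two $\zeta_j$ agree everywhere or nowhere, and that at each point $\eta$ agrees with some $\zeta_j$. Then $\eta$ agrees with each $\zeta_j$ everywhere or nowhere.*

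*Proof.* The finitely many sets $\{\eta=\zeta_j\}$ are closed and cover the interval. Any two are equal or disjoint. By connectedness, each is empty or the whole interval. ∎

## 3. Delineability along arcs

### 3.1. Previous work on delineability

A polynomial is *delineable* over a set if its real roots form disjoint continuous graphs with constant multiplicities. Several ideas below come from earlier work on this notion.

The invariant of Section 3.2 is a numerical form of Lazard's valuation [11]. Monomial test curves were used by McCallum, Parusiński and Paunescu [12] to validate Lazard's method. Our Lemma 3.1 corresponds to their Proposition 2.11, and the first step in the proof of Theorem 3.1 to their Lemma 4.4. Their proof continues with the Puiseux theorem with parameters. Their theorem also has a hypothesis on trailing coefficients, which the levelwise algorithm does not ensure. Trailing coefficients and equational constraints in Lazard's setting are studied further in [13] and [14].

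Michel, Brown and Mathonet [15] recently introduced *restricted order* and *compatibility*. These notions also exploit that the factors of a projection polynomial are sign-invariant and delineable at their own levels. Their approach applies the order-based theorems of McCallum and Brown in local coordinates.

A fractional linear substitution is used to avoid vanishing leading coefficients in [1, Theorem A.1] and in the work on *projective delineability* [16, 17]. Our treatment of roots at infinity follows [16, Corollary 1]. These papers also rely on McCallum's theorem.

Combining normal families with Hurwitz's theorem to keep holomorphic graphs disjoint is familiar from the $\lambda$-lemma of complex dynamics [18]. Here it takes the place of Zariski's theorem and of Puiseux expansions.

### 3.2. Order along a fixed curve

Fix an integer $N\ge2$ and put

$$w_j=N^{n-j},\qquad h(t)=(t^{w_1},\dots,t^{w_n}).$$

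When $h(t)$ is added to a shorter vector, it is truncated to that length.

**Definition 3.1.** For $r\in\mathbb R^i$ and $f$ of level at most $i$, let $\nu_r(f)$ be the order at $t=0$ of the univariate polynomial $f(r+h(t))$, or $\infty$ if this polynomial is zero. We call $f$ *$\nu$-invariant* on $R\subseteq\mathbb R^i$ if $\nu_r(f)$ is finite and the same for all $r\in R$.

Clearly $\nu_r(fg)=\nu_r(f)+\nu_r(g)$, and $\nu_r(f)=0$ when $f(r)\ne0$.

**Lemma 3.1.** *Let $p$ have level $i\geq 1$ and degree less than $N$, and suppose it is not nullified at $r\in\mathbb R^{i-1}$. If $y_0$ is a real root of $p(r,y)$ of multiplicity $m$, then $\nu_{(r,y_0)}(p)=mw_i$.*

*Proof.* Since $w_j\ge Nw_i$ for $j<i$,
$$p\big((r,y_0)+h(t)\big)\equiv p(r,y_0+t^{w_i})\pmod{t^{Nw_i}}.$$
The right-hand side has order $mw_i<Nw_i$. ∎

**Example 3.1.** The usual order has no such property. The polynomial $p=x_3^2-x_1x_2$, taken from [12], has the double root $x_3=0$ over every point $(x_1,0)$. Its usual order is $2$ at the origin and $1$ on the rest of the $x_1$-axis. With $n=N=3$ we have $p((x_1,0,0)+h(t))=t^2-(x_1+t^9)t^3$, so $\nu=2$ on the whole axis.

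### 3.3. Limits of simple roots

**Lemma 3.2.** *Let $U\subseteq\mathbb C$ be an open disc and $\varepsilon>0$. Let $F(\tau,t,z)$ and $G(\tau,t,z)$ be polynomials in $z$ whose coefficients are bounded and continuous on $U\times[0,\varepsilon]$ and holomorphic in $\tau$. Suppose that $F$ is monic of degree $d$, and that for all $\tau\in U$ and $t\in(0,\varepsilon]$ its roots are simple and are not roots of $G$. Then*
$$F(\tau,0,z)=\prod_{j=1}^d\big(z-\zeta_j(\tau)\big)$$
*with $\zeta_j$ holomorphic on $U$. Each of the functions $\zeta_j-\zeta_k$ and $G(\tau,0,\zeta_j(\tau))$ vanishes everywhere or nowhere on $U$.*

*Proof.* Fix $t>0$. By the implicit function theorem, the roots of $F$ are locally $d$ distinct holomorphic functions of $\tau$. As $U$ is simply connected, they continue to holomorphic functions $\zeta_{1,t},\dots,\zeta_{d,t}$ on $U$. These are bounded independently of $t$, because $F$ is monic with bounded coefficients.

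By Montel's theorem there is a sequence $t\to0$ along which every $\zeta_{j,t}$ converges locally uniformly to a holomorphic function $\zeta_j$. The identity $F=\prod_j(z-\zeta_{j,t})$ passes to the limit. The functions $\zeta_{j,t}-\zeta_{k,t}$ for $j\ne k$, and $G(\tau,t,\zeta_{j,t}(\tau))$, have no zeros and converge locally uniformly. Hurwitz's theorem gives the last claim. ∎

### 3.4. Real roots

**Theorem 3.1.** *Let $p$ have level $i\ge1$ and let $\gamma$ be an arc in $\mathbb R^{i-1}$. Suppose that, on the image of $\gamma$, the polynomial $p$ is nowhere nullified, $\operatorname{disc}p$ is $\nu$-invariant and $\operatorname{ldcf}p$ is sign-invariant.*

*(a) There are real analytic functions $\theta_1<\dots<\theta_K$ on $[0,1]$ (with $K\geq0$), positive integers $m_j$ and a sign $\sigma=\pm1$ such that, for every $\tau\in[0,1]$,*
$$p(\gamma(\tau),y)=\rho_\tau(y)\prod_{j=1}^K\big(y-\theta_j(\tau)\big)^{m_j},$$
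*where the polynomial $\rho_\tau$ has sign $\sigma$ on all of $\mathbb R$.*

*(b) If $q$ has level $i$ and $\operatorname{res}(p,q)$ is $\nu$-invariant on the image of $\gamma$, then each function $q(\gamma(\tau),\theta_j(\tau))$ has constant sign.*

*Proof.* For each single $\tau$, a factorization as in (a) exists and is unique. It therefore suffices to prove the claims near a given $\tau_0\in[0,1]$. Let $d=\deg p$ and $e=\deg q$. For (a) alone, ignore $q$ and take $G=1$ below.

*Step 1: displacing the arc.* Extend $\gamma$ holomorphically to a disc $U$ centred at $\tau_0$, and write $J=U\cap[0,1]$. Let $f$ be $\operatorname{disc}p$ or $\operatorname{res}(p,q)$, and let $\mu$ be its value of $\nu$ on the arc. Expand
$$f(\gamma(\tau)+h(t))=\sum_kc_k(\tau)t^k .$$
This is a finite sum with holomorphic coefficients. For $k<\mu$ the function $c_k$ vanishes on $J$, and hence on $U$. Also $c_\mu(\tau_0)\ne0$. So the sum is $t^\mu$ times a continuous function that is non-zero at $(\tau_0,0)$.

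Choose $a\in\mathbb R$ with $p(\gamma(\tau_0),a)\ne0$. After shrinking $U$ (and $J$ with it), there is $\varepsilon>0$ such that the following holds at every point $x=\gamma(\tau)+h(t)$ with $\tau\in\overline U$ and $0\le t\le\varepsilon$. We have $p(x,a)\ne0$, and if $t>0$ then $\operatorname{disc}p$ and $\operatorname{res}(p,q)$ are non-zero at $x$.

*Step 2: taking the limit.* With this $x$, put
$$F=\frac{z^d\,p(x,a+1/z)}{p(x,a)},\qquad G=z^e\,q(x,a+1/z).$$
Then $F$ is monic of degree $d$. By (F1) and (F2), Lemma 3.2 applies. Substituting $z=1/(y-a)$ in its conclusion gives
$$p(\gamma(\tau),y)=p(\gamma(\tau),a)\prod_{j=1}^d\big(1-(y-a)\zeta_j(\tau)\big).\tag{1}$$

*Step 3: returning to real parameters.* For $\tau\in J$ the polynomial $F(\tau,0,z)$ is real, so $\overline{\zeta_j(\tau)}$ is one of its roots. By Lemma 2.1 with $\eta=\overline{\zeta_j}$, each $\zeta_j$ is real everywhere or nowhere on $J$.

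By (1), $\operatorname{ldcf}p$ takes the value $\pm p(\gamma(\tau),a)\prod_j\zeta_j(\tau)$ at $\gamma(\tau)$. By sign-invariance, either no $\zeta_j$ has a zero on $J$, or Lemma 2.1 applies with $\eta=0$. In both cases each $\zeta_j$ is zero everywhere or nowhere on $J$.

The real roots in (1), counted with multiplicity, are therefore the functions $a+1/\zeta_j$ for a fixed set of indices $j$, namely those for which $\zeta_j$ is real and non-zero. They are analytic, and any two agree everywhere or nowhere. So the number, order and multiplicities of the distinct real roots are constant on $J$. The sign of $\rho_\tau$ is that of
$$\rho_\tau(a)=p(\gamma(\tau),a)\Big/\prod_j\big(a-\theta_j(\tau)\big)^{m_j},$$
which is continuous and non-zero on $J$. This proves (a).

For the same indices, $q(\gamma(\tau),a+1/\zeta_j(\tau))=\zeta_j(\tau)^{-e}\,G(\tau,0,\zeta_j(\tau))$. This function is real and continuous on $J$, and it vanishes everywhere or nowhere. This proves (b). ∎

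We now pass from arcs to sets.

**Definition 3.2.** An irreducible polynomial $p$ of level $i$ is *prepared* over a non-empty set $R\subseteq\mathbb R^{i-1}$ if $R$ is analytically connected and, on $R$, the polynomial $p$ is nowhere nullified, $\operatorname{disc}p$ is $\nu$-invariant and $\operatorname{ldcf}p$ is sign-invariant.

**Corollary 3.1.** *Let $p$ be prepared over $R$.*

*(a) The same indexed roots $\xi_1<\dots<\xi_K$ of $p$ are defined at all points of $R$. They are analytic along every arc in $R$ and have constant multiplicities $m_j$. For a fixed $\sigma=\pm1$,*
$$\operatorname{sgn}p(r,y)=\sigma\prod_{j=1}^K\operatorname{sgn}\big(y-\xi_j(r)\big)^{m_j}\qquad(r\in R,\ y\in\mathbb R).\tag{2}$$

*(b) Let $q$ be irreducible of the same level, with $\operatorname{res}(p,q)$ the zero polynomial or $\nu$-invariant on $R$. Then each $q(r,\xi_j(r))$ has constant sign on $R$.*

*(c) If in addition $q$ is prepared over $R$ and $\xi'$ is one of its indexed roots there, then each $\xi_j-\xi'$ has constant sign on $R$.*

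*Proof.* Join any two points of $R$ by an arc in $R$. Theorem 3.1 gives (a) and (b), except when the resultant is the zero polynomial. In that case $q(r,\xi_j(r))=0$ by (F3).

For (c), suppose that $\xi_j$ and $\xi'$ agree at a point of the arc. By (b), $\xi_j$ is then a root of $q$ along the whole arc. By Lemma 2.1 it equals $\xi'$ along the whole arc. Otherwise $\xi_j-\xi'$ is continuous and without zeros along the arc. ∎

## 4. Proof system for single cells

Throughout this section we fix a sample $s\in\mathbb R^n$, a cell data structure $(I_1,\dots,I_n)$ with $s\in R_n$, and a root ordering $\preceq_i$ of each level $i$ that matches $s$.

### 4.1. Properties and rules

The algorithm handles properties as formal symbols, each with a level.

- For $f$ of level $i$, the properties $\mathit{sgn\_inv}(f)$ and $\mathit{ord\_inv}(f)$ have level $i$.
- For $p$ of level $i\geq1$, the properties $\mathit{an\_del}(p)$ and $\mathit{non\_null}(p)$ have level $i-1$. So does $\mathit{ir\_ord}(\preceq_i)$.
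- The properties $\mathit{connected}(i)$, $\mathit{an\_sub}(i)$, $\mathit{sample}(i)$, $\mathit{repr}(i)$ and $\mathit{holds}(i)$ have level $i$. The last three abbreviate $\mathit{sample}(s_{[i]})$, $\mathit{repr}(I_i,s_{[i-1]})$ and $\mathit{holds}(I_i)$ of [1].

The rules of [1] are listed below in their original order. In them, $p$ is irreducible of level $i\ge1$, the bounds $l,u,b$ belong to $I_i$, and $M_i$ stands for the pair $\mathit{an\_sub}(i),\mathit{connected}(i)$.

- **R1.** $M_{i-1},\ \mathit{non\_null}(p),\ \mathit{ord\_inv}(\operatorname{disc}p),\ \mathit{sgn\_inv}(\operatorname{ldcf}p)\vdash\mathit{an\_del}(p)$.
- **R2.** $\mathit{sample}(i-1),\ \mathit{sgn\_inv}(c)\vdash\mathit{non\_null}(p)$. Here $c(s)\ne0$, and either $c$ is a coefficient of $p$, or $c=\operatorname{disc}p$ and $\deg p>1$.
- **R3.** $\vdash\mathit{ord\_inv}(c)$ and $\vdash\mathit{sgn\_inv}(c)$ for $c\in\mathbb Q$.
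- **R4.** If $f$ is reducible with irreducible factors $q_1,\dots,q_k$, then $\mathit{ord\_inv}(q_1),\dots,\mathit{ord\_inv}(q_k)\vdash\mathit{ord\_inv}(f)$. The same rule applies to $\mathit{sgn\_inv}$.
- **R5.** $\mathit{sample}(i),\ \mathit{sgn\_inv}(p)\vdash\mathit{ord\_inv}(p)$. If $p(s)=0$, there are the further premises $\mathit{an\_sub}(i-1)$, $\mathit{connected}(i)$ and $\mathit{an\_del}(p)$.
- **R6.** $\mathit{sample}(i-1),\ \mathit{an\_del}(p)\vdash\mathit{sgn\_inv}(p)$, provided $p(s_{[i-1]},y)$ has no real root.
- **R7.** $\mathit{repr}(i),\ \mathit{an\_sub}(i-1)\vdash\mathit{an\_sub}(i)$.
- **R8.** $M_{i-1},\ \mathit{repr}(i),\ \mathit{an\_del}(b.p)\vdash\mathit{sgn\_inv}(p)$, provided $I_i$ is a section. If $p\ne b.p$, there is the further premise $\mathit{ord\_inv}(\operatorname{res}(b.p,p))$.
- **R9.** $\mathit{ir\_ord}(\preceq_i)$ follows from $\mathit{sample}(i-1)$ and $M_{i-1}$ together with $\mathit{an\_del}(\xi.p)$, $\mathit{an\_del}(\xi'.p)$ and $\mathit{ord\_inv}(\operatorname{res}(\xi.p,\xi'.p))$ for all $\xi\preceq_i\xi'$. The polynomials $\xi.p$ and $\xi'.p$ must be irreducible.
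- **R10.** $\mathit{sample}(i-1),\ \mathit{repr}(i),\ \mathit{ir\_ord}(\preceq_i),\ \mathit{an\_del}(p)\vdash\mathit{sgn\_inv}(p)$, provided $p$ has indexed roots defined at $s$ and each such root $\xi$ satisfies $\xi\preceq_i^*l$ or $u\preceq_i^*\xi$.
- **R11.** $\mathit{connected}(i-1),\ \mathit{repr}(i)\vdash\mathit{connected}(i)$. For a sector with two finite bounds, $l\preceq_i^*u$ is required and there is the further premise $\mathit{ir\_ord}(\preceq_i)$.
- **R12.** $\mathit{sample}(i-1),\ \mathit{repr}(i)\vdash\mathit{sample}(i)$.
- **R13.** $\mathit{repr}(i)$ follows from $\mathit{sample}(i-1)$ and $\mathit{holds}(i)$ together with $\mathit{an\_del}(\xi.p)$ for each finite bound $\xi$ of $I_i$.

The properties $\mathit{an\_sub}(0)$, $\mathit{connected}(0)$ and $\mathit{sample}(0)$ are axioms.

### 4.2. Ordering of properties

The *rank* of a property is determined first by its level, with higher levels ranking higher, and then by its *kind*. From highest to lowest, the kinds are:

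1. $\mathit{ir\_ord}$
2. $\mathit{an\_del}$
3. $\mathit{non\_null}$
4. $\mathit{ord\_inv}$ of a reducible polynomial or a constant
5. $\mathit{ord\_inv}$ of an irreducible polynomial
6. $\mathit{sgn\_inv}$ of a reducible polynomial or a constant
7. $\mathit{sgn\_inv}$ of an irreducible polynomial
8. $\mathit{connected}$
9. $\mathit{an\_sub}$
10. $\mathit{sample}$
11. $\mathit{repr}$
12. $\mathit{holds}$

As observed in [1], every premise of a rule has lower rank than its conclusion.

### 4.3. A new reading of the properties

**Definition 4.1.** For $f$ and $p$ of level $i$, we give the properties the following meanings.

| Property | Meaning |
|---|---|
| $\mathit{sgn\_inv}(f)$ | $f$ is sign-invariant on $R_i$ |
| $\mathit{ord\_inv}(f)$ | $f$ is the zero polynomial or is $\nu$-invariant on $R_i$ |
| $\mathit{non\_null}(p)$ | $p$ is nullified nowhere on $R_{i-1}$ |
| $\mathit{an\_del}(p)$ | $p$ is prepared over $R_{i-1}$ |
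| $\mathit{ir\_ord}(\preceq_i)$ | whenever $\xi\preceq_i\xi'$, either $\xi<\xi'$ on all of $R_{i-1}$ or $\xi=\xi'$ on all of $R_{i-1}$ |
| $\mathit{connected}(i)$ | $R_i$ is analytically connected |
| $\mathit{repr}(i)$ | $\xi.p$ is prepared over $R_{i-1}$ for each finite bound $\xi$ of $I_i$ |
| $\mathit{an\_sub}(i)$, $\mathit{sample}(i)$, $\mathit{holds}(i)$ | always true |

For $j\ge i$ the set $R_j$ projects into $R_i$, so the first two statements carry over to $R_j$. The alternative in $\mathit{ir\_ord}$ carries over to chains $\xi\preceq_i\dots\preceq_i\xi'$.

**Lemma 4.1.** *Consider an instance of a rule in which all polynomials have degree less than $N$. If its premises are true in the sense of Definition 4.1, then so is its conclusion.*

The proof is a direct check from Lemma 3.1 and Corollary 3.1, and is given in Appendix A.

## 5. Levelwise construction of a single cell

### 5.1. The algorithm

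The algorithm `single_cell` [1, Algorithms 1–3] receives a finite set $P$ of polynomials and a sample $s$. It maintains a set $Q$ of properties, initially $\{\mathit{sgn\_inv}(f):f\in P\}$.

To *replace* a member of $Q$, it chooses an applicable rule with that conclusion, removes the conclusion and inserts the premises not already present. If no rule is applicable, it returns FAIL. For $i=n,\dots,1$ it performs the following steps.

1. Replace the properties of level $i$ and kinds 1–6, highest first, until none remains.
2. Let $\Xi_i$ consist of the indexed roots, defined at $s$, of the polynomials $p$ of level $i$ with $\mathit{sgn\_inv}(p)\in Q$. Choose $I_i$ and $\preceq_i$ such that:
   - (i) the bounds of $I_i$ are defined at $s$, and $s_i$ lies in the resulting section or sector;
   - (ii) $\preceq_i$ matches $s$;
   - (iii) if $I_i$ is a sector, every $\xi\in\Xi_i$ satisfies $\xi\preceq_i^*l$ or $u\preceq_i^*\xi$.
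3. If $i>1$, replace the properties of level $i$, highest first, until at most $\mathit{holds}(i)$ remains.
4. Discard the remaining properties of level $i$.

It then returns $(I_1,\dots,I_n)$.

The further conditions on a *representation* in [1], and all the heuristics there, only narrow these choices. Our proof covers every choice.

### 5.2. Correctness

**Theorem 5.1** ([1, Theorem 5.1]). *Let $P\subseteq\mathbb Q[x_1,\dots,x_n]$ be finite and $s\in\mathbb R^n$. Every run of `single_cell` terminates. Unless it returns FAIL, its output describes a set $R_n$ that contains $s$ and on which every polynomial in $P$ is sign-invariant.*

*Proof.* List the numbers of members of $Q$ of each rank, highest rank first. This is a vector of natural numbers of fixed length, and each replacement decreases it lexicographically. So the run terminates.

Suppose it returns $(I_1,\dots,I_n)$. By (i) we have $s\in R_n$. Choose $N\geq2$ larger than the degrees of the finitely many polynomials in the run. We show by induction on rank that every property that ever belongs to $Q$ is true in the sense of Definition 4.1. Applied to the initial members of $Q$, this proves the theorem.

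If a property is replaced, the premises used belong to $Q$ and have lower rank, so Lemma 4.1 applies. It remains to check the properties that are never replaced. Those of kinds $\mathit{an\_sub}$, $\mathit{sample}$ and $\mathit{holds}$ are true by definition. All others have level $0$ or $1$. Since R4 and R5 are the only rules applied with $i=1$, they are among the following.

- *Invariance properties of constants.* These are true.
- *$\mathit{an\_del}(p)$ for irreducible $p\in\mathbb Q[x_1]$.* This is true because $R_0$ is a point, $p\neq0$, and $\operatorname{disc}p$ is a non-zero constant.
- *$\mathit{connected}(1)$.* This is true because $R_1$ is a point or an open interval.
- *$\mathit{sgn\_inv}(p)$ for irreducible $p\in\mathbb Q[x_1]$.* This is clear if $R_1$ is a point. Otherwise (ii) and (iii) show that the interval $R_1$ contains no root of $p$. ∎

The proof also shows that the bounds of $I_i$ are defined on all of $R_{i-1}$ whenever $\Xi_i\ne\emptyset$. For $i=1$ this is (i). For $i>1$ the run must use R8 or R10 at level $i$, so $\mathit{repr}(i)$ is true and Corollary 3.1(a) applies. When $\Xi_i=\emptyset$, the standing convention of [1] that bounds are taken from $\Xi_i$ makes $I_i$ the whole line.

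## 6. Conclusion

We have proved the levelwise construction correct from one congruence and one application of the theorems of Montel and Hurwitz. The ingredients of the original proof are replaced as follows.

| Ingredient in [1] | Replacement |
|---|---|
| Order-invariance on sections [5] | Lemma 3.1 |
| Delineability [5] and vanishing leading coefficients [7] | Theorem 3.1(a) |
| Equational constraints [8] | Theorem 3.1(b), from the same limit |
| Two theorems on resultants [1, Appendix A] | Corollary 3.1(c) |
| Analytic submanifolds and coordinate systems | Explicit arcs (rule R11 in Appendix A) |

We have not reproved the rules under their original reading, in which they also assert order-invariance and the submanifold property. Neither notion occurs in Theorem 5.1, and the argument shows that neither is needed for it. This may help with the machine-checked proofs proposed in [1], since the analysis required is that of a first course in complex variables.

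## References

[1] J. Nalbach, E. Ábrahám, P. Specht, C. W. Brown, J. H. Davenport, M. England. Levelwise construction of a single cylindrical algebraic cell. *J. Symbolic Comput.* 123 (2024). arXiv:2212.09309.

[2] G. E. Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. In *Automata Theory and Formal Languages*, LNCS 33, Springer, 1975, 134–183.

[3] D. Jovanović, L. de Moura. Solving non-linear arithmetic. In *Proc. IJCAR 2012*, LNCS 7364, 339–354.

[4] C. W. Brown, M. Košta. Constructing a single cell in cylindrical algebraic decomposition. *J. Symbolic Comput.* 70 (2015), 14–48.

[5] S. McCallum. An improved projection operation for cylindrical algebraic decomposition. In *Quantifier Elimination and Cylindrical Algebraic Decomposition*, Springer, 1998, 242–268.

[6] O. Zariski. On equimultiple subvarieties of algebroid hypersurfaces. *Proc. Nat. Acad. Sci. USA* 72 (1975), 1425–1426.

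[7] C. W. Brown. Improved projection for cylindrical algebraic decomposition. *J. Symbolic Comput.* 32 (2001), 447–465.

[8] S. McCallum. On projection in CAD-based quantifier elimination with equational constraint. In *Proc. ISSAC 1999*, 145–149.

[9] I. M. Gelfand, M. M. Kapranov, A. V. Zelevinsky. *Discriminants, Resultants, and Multidimensional Determinants*. Birkhäuser, 1994.

[10] J. B. Conway. *Functions of One Complex Variable I*, 2nd edition. Springer, 1978.

[11] D. Lazard. An improved projection for cylindrical algebraic decomposition. In *Algebraic Geometry and its Applications*, Springer, 1994, 467–476.

[12] S. McCallum, A. Parusiński, L. Paunescu. Validity proof of Lazard's method for CAD construction. *J. Symbolic Comput.* 92 (2019), 52–69. arXiv:1607.00264.

[13] C. W. Brown, S. McCallum. Enhancements to Lazard's method for cylindrical algebraic decomposition. In *Proc. CASC 2020*, Springer.

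[14] J. H. Davenport, A. S. Nair, G. K. Sankaran, A. K. Uncu. Lazard-style CAD and equational constraints. arXiv:2302.05813.

[15] L. Michel, C. W. Brown, P. Mathonet. A new theory of projection for cylindrical algebraic decomposition. arXiv:2612.50248.

[16] L. Michel, J. Nalbach, P. Mathonet, N. Zénaïdi, C. W. Brown, E. Ábrahám, J. H. Davenport, M. England. On projective delineability. arXiv:2411.13300.

[17] J. Nalbach, L. Michel, E. Ábrahám, C. W. Brown, J. H. Davenport, M. England, P. Mathonet, N. Zénaïdi. Projective delineability for single cell construction. arXiv:2508.00512.

[18] R. Mañé, P. Sad, D. Sullivan. On the dynamics of rational maps. *Ann. Sci. École Norm. Sup.* 16 (1983), 193–217.

## Appendix A. Correctness of the proof system

*Proof of Lemma 4.1.* Recall that $s_{[i]}\in R_i$ for every $i$. The axioms and the rules **R3**, **R7**, **R12** and **R13** are immediate from Definition 4.1.

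**R1.** By (F3), $\operatorname{disc}p$ is not the zero polynomial. The premises then say that $p$ is prepared over $R_{i-1}$.

**R2.** The polynomial $c$ is sign-invariant and non-zero at $s$, so it has no zero on $R_{i-1}$. Where $p$ is nullified, all its coefficients vanish. If $\deg p>1$, so does its discriminant, by (F1).

**R4.** Signs multiply and values of $\nu$ add.

**R5.** If $p(s)\ne0$, then $p$ has no zero on $R_i$, so $\nu=0$ there. If $p(s)=0$, then $p$ vanishes on $R_i$. Join two points of $R_i$ by an arc $(\gamma,\eta)$ in $R_i$, with last coordinate $\eta$. By Corollary 3.1(a) and Lemma 2.1, $\eta=\xi_j\circ\gamma$ for a single indexed root $\xi_j$ of $p$. Lemma 3.1 gives $\nu=m_jw_i$ at both points.

**R6.** This is (2) with $K=0$.

**R8.** The set $R_i$ is the graph of $b$ over $R_{i-1}$. If $p=b.p$, then $p$ vanishes on it. Otherwise apply Corollary 3.1(b) to the prepared polynomial $b.p$, with $p$ in the role of $q$.

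**R9.** For $\xi\preceq_i\xi'$, Corollary 3.1(c) shows that $\xi-\xi'$ has constant sign on $R_{i-1}$. The sign is not positive, because $\preceq_i$ matches $s$.

**R10.** By (2), it suffices to show that $y-\xi(r)$ has constant sign for $(r,y)\in R_i$, for each indexed root $\xi$ of $p$ defined at $s$. Suppose $\xi\preceq_i^*l$, and write
$$y-\xi(r)=\big(y-l(r)\big)+\big(l(r)-\xi(r)\big).$$
Each bracket is positive on all of $R_i$ or zero on all of $R_i$. For the first this is the definition of $R_i$, and for the second it follows from $\mathit{ir\_ord}(\preceq_i)$. The case $u\preceq_i^*\xi$ is symmetric. Connectedness of $R_i$ is not used, so the disconnected outputs allowed in [1, Section 6.3] are covered.

**R11.** Take two points of $R_i$ and join their projections by an arc $\gamma$ in $R_{i-1}$. By Corollary 3.1(a), the finite bounds of $I_i$ are analytic along $\gamma$. For a section, the arc $(\gamma,b\circ\gamma)$ joins the two points within $R_i$.

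For a sector, take as last coordinate
$$\lambda,\qquad l\circ\gamma+\lambda,\qquad u\circ\gamma-\lambda,\qquad\text{or}\qquad(1-\lambda)(l\circ\gamma)+\lambda\,(u\circ\gamma),$$
according as neither bound, only $l$, only $u$, or both bounds are finite. Here $\lambda$ is the affine function on $[0,1]$ that gives the required end points. In the two middle cases $\lambda>0$, and in the last case $0<\lambda<1$, because these inequalities hold at both ends. In the last case we also have $l<u$ on $R_{i-1}$, by $\mathit{ir\_ord}(\preceq_i)$ together with $l\preceq_i^*u$ and $l(s)<s_i<u(s)$. In every case the arc therefore stays in $R_i$. ∎
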